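# The probability maximizing shortest path problem below probability one half: a threshold for directed graphs and approximation schemes for undirected graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem of finding a simple $s$-$t$ path that is most likely to meet a deadline when arc lengths are independent normal random variables with nonnegative means. It has a fully polynomial time approximation scheme (FPTAS) if the optimal probability $\rho^*$ is at least $0.5$, and it is strongly $\mathcal{NP}$-hard otherwise. We determine how far below $0.5$ it remains tractable, in terms of the largest probability $\nu$ that a cycle has negative length. On directed graphs, the instances with $\nu\le\nu_0$ and $\rho^*\ge\rho_0$ have an FPTAS for all constants $\rho_0>\nu_0$, whereas finding any path of positive probability is $\mathcal{NP}$-hard for $0<\rho_0<\nu_0\le0.5$. Undirected graphs have no such threshold. For every fixed $\nu_0\in(0,0.5)$, the instances with $\nu\le\nu_0$ have a randomized polynomial time approximation scheme with additive error. It cannot be made fully polynomial unless W[1] has randomized fixed-parameter algorithms. If every edge has a coefficient of variation bounded by a constant, a randomized additive FPTAS does exist.

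*Keywords:* Combinatorial optimization, Shortest path, Probability maximization, Negative cycle, Approximation scheme

## 1. Introduction

Shortest simple paths can be computed efficiently in graphs without negative cycles (Bellman, 1958). This paper asks what takes the place of that condition when the lengths are random and the goal is to arrive on time.

Let $G$ be a directed graph, or a simple undirected graph, with $n$ nodes and $m$ arcs or edges, in which a node $t$ can be reached from a node $s\neq t$. The lengths $l_a\sim\mathcal N(\mu_a,\sigma_a^2)$ are independent. The means, the variances and the deadline $b$ are nonnegative rationals, and $|I|$ denotes the encoding length of the instance. The probability maximizing shortest path problem (PSP) is

$$\rho^*=\max_{P\in\mathcal P}\rho(P),\qquad \rho(P)=Pr\,(l(P)\le b),$$

where $\mathcal P$ is the set of simple $s$-$t$ paths and $l(P)=\sum_{a\in P}l_a$. For a multiset $F$ of arcs, $\mu(F)$ and $\sigma^2(F)$ are the sums of the means and of the variances, and $\sigma(F)=\sqrt{\sigma^2(F)}$. Lee et al. (2022) distinguish two cases.

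- PSP-1: some $P\in\mathcal P$ has $\mu(P)\le b$, so that $\rho^*\ge0.5$.
- PSP-2: every $P\in\mathcal P$ has $\mu(P)>b$, so that $\rho^*<0.5$. Here variance is desirable. The restriction to directed acyclic graphs is called PSP-2-DAG.

PSP-1 has an exact $n^{O(\log n)}$ algorithm (Nikolova et al., 2006) and several FPTASs (Nikolova, 2009; Xiao et al., 2011; Lee et al., 2022). PSP-2 is strongly $\mathcal{NP}$-hard (Xiao et al., 2011). Lee et al. (2022) showed that PSP-2-DAG is $\mathcal{NP}$-hard as well. For integer means, they solved both PSP-1 and PSP-2-DAG in pseudo-polynomial time.

For PSP-2 on graphs with cycles, the efficient algorithms known to us may return a walk with repeated nodes. This applies to the pseudo-polynomial algorithm of Nikolova (2009), as Lee et al. (2022) point out. It also applies to the approximation algorithm of Yang & Nikolova (2016), which is the work closest to ours. We know of no earlier approximation guarantee for simple paths in this case.

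The two tractable cases of Lee et al. (2022) look unrelated, since one restricts the deadline and the other restricts the graph. We ask what they have in common, and whether $0.5$ is the true boundary of tractability. Define the *negative cycle probability*

$$\nu=\max\{Pr\,(l(C)<0): C\text{ is a simple cycle of }G\},$$

with $\nu=0$ if there is no cycle. A cycle of an undirected graph has at least three edges. We always have $\nu\le0.5$, so PSP-1 and PSP-2-DAG both satisfy $\rho^*\ge\nu$. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. For $\kappa>0$, the bound $\nu\le\Phi(-1/\kappa)$ is equivalent to

$$\sigma(C)\le\kappa\,\mu(C)\quad\text{for every simple cycle }C.\tag{1}$$

In particular, (1) holds if $\sigma_a\le\kappa\mu_a$ for every arc.

Call $P\in\mathcal P$ an *$\epsilon$-solution* if $\rho(P)\ge\rho^*-\epsilon$. An *additive PTAS* finds one in polynomial time for each fixed $\epsilon$, and an *additive FPTAS* does so in time polynomial in $|I|$ and $1/\epsilon$. Additive and relative errors are interchangeable when $\rho^*$ is bounded below by a positive constant. Our randomized algorithms succeed with probability at least $2/3$. Table 1 compares earlier results with ours, which are as follows.

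- **Directed graphs have a sharp threshold at $\nu$.** PSP-2 with integer means is solvable in pseudo-polynomial time whenever $\rho^*\ge\nu$ (Theorem 1). For constants $\rho_0>\nu_0$, the instances with $\rho^*\ge\rho_0$ and $\nu\le\nu_0$ have an FPTAS (Corollary 1). For $0<\rho_0<\nu_0\le 0.5$, they admit no approximation unless $\mathcal P=\mathcal{NP}$ (Proposition 1). For example, if $\sigma_a\le\mu_a/3$ for all arcs, then $\nu<0.0014$, and the range covered by an FPTAS grows from $\rho^*\ge0.5$ to $\rho^*\ge0.002$.

- **Undirected graphs have no threshold.** Our main result is a randomized additive PTAS for PSP-2 under any fixed bound $\nu\le\nu_0<0.5$, with no assumption on $\rho^*$ (Theorem 2). Some bound on $\nu$ is needed (Proposition 2), and the scheme cannot be fully polynomial (Proposition 3), under the hypotheses listed in Table 1.

- **A bound on individual edges gives a fully polynomial scheme.** If $G$ is undirected and $\sigma_e\le\gamma\mu_e$ for every edge, then PSP-2 has a randomized additive FPTAS for each fixed $\gamma$ (Theorem 3). Its exponent of $1/\epsilon$ grows like $\gamma^2$. This growth is unavoidable under the randomized Exponential Time Hypothesis (ETH) (Proposition 4).

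Table 1: Summary of results for PSP-2 ($\nu_0$, $\rho_0$ and $\gamma$ are constants)

| Reference | Graph | Restriction | Result |
|---|---|---|---|
| Xiao et al. (2011) | directed | none | strongly $\mathcal{NP}$-hard |
| Nikolova (2009); Yang & Nikolova (2016) | directed | walks are accepted | pseudo-polynomial; approximation |
| Lee et al. (2022) | acyclic | integer means | $\mathcal{NP}$-hard; pseudo-polynomial |
| This paper | directed | $\rho^*\ge\nu$, integer means | pseudo-polynomial |
| | directed | $\nu\le\nu_0<\rho_0\le\rho^*$ | FPTAS |
| | directed | $\nu\le\nu_0\le0.5$ | additive error $\nu_0+\epsilon$; none below $\nu_0$ (⋆) |
| | undirected | none | no additive error below $0.5$ (⋆) |
| | undirected | $\nu\le\nu_0$, $0<\nu_0<0.5$ | additive PTAS (†); no additive FPTAS (‡) |
| | undirected | $\sigma_e\le\gamma\mu_e$ for all $e$ | additive FPTAS (†) |

(⋆): Unless $\mathcal P=\mathcal{NP}$. (†): Randomized. (‡): Unless W[1] has randomized fixed-parameter algorithms.

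Section 2 contains the hardness results. Sections 3 and 4 give the algorithms for directed and undirected graphs, and Section 5 lists the remaining questions.

## 2. Computational Complexity

From now on, all instances belong to PSP-2. For a multiset $W$ of arcs that contains an $s$-$t$ path, put

$$\zeta(W)=\frac{\mu(W)-b}{\sigma(W)}\in(0,\infty].$$

Then $\rho(P)=\Phi(-\zeta(P))$ for $P\in\mathcal P$. Values of $\zeta$ can be compared exactly through their squares. We use the following elementary estimates, valid for $x,\delta\ge0$ and $y>x$:

$$\Phi(-x)-\Phi(-(1+\delta)x)\le\delta x\varphi(x)\le\delta/4,\qquad \Phi(-x)\le\tfrac12e^{-x^2/2},\tag{2}$$

$$\Phi(-x)-\Phi(-y)\ge(y^2-x^2)\,\frac{\varphi(y)}{2y}.\tag{3}$$

We begin with directed graphs.

**Proposition 1.** *Fix $0<\rho_0<\nu_0\le0.5$. For directed instances of PSP-2 with $\nu\le\nu_0$, it is $\mathcal{NP}$-hard to distinguish $\rho^*\ge\rho_0$ from $\rho^*=0$. This holds even if $Pr\,(l_a<0)\le\nu_0$ for every arc.*

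*Proof.* Given a directed graph with distinct nodes $s_1,t_1,s_2,t_2$, it is $\mathcal{NP}$-complete to decide whether there are node-disjoint $s_1$-$t_1$ and $s_2$-$t_2$ paths (Fortune et al., 1980). Such paths cannot use the arc $(t_1,s_2)$, so we may assume it is absent. Choose rationals $\kappa,\eta>0$ with

$$\rho_0\le\Phi(-(1+\eta)/\kappa)<\Phi(-1/\kappa)\le\nu_0.$$

Give all existing arcs mean and variance $0$. Add the arc $(t_1,s_2)$ with mean $1$ and variance $\kappa^2$. Add a node $s$ with arcs to $s_1$ and to $t=t_2$, each of mean $\eta$ and variance $0$, and set $b=0$.

Every arc satisfies $\sigma_a\le\kappa\mu_a$. A simple $s$-$t$ path has probability $\Phi(-(1+\eta)/\kappa)$ if it uses $(t_1,s_2)$, and $0$ otherwise. A path of the first kind exists exactly when the two disjoint paths exist. □

The next three propositions concern undirected graphs.

**Proposition 2.** *Fix $\epsilon<0.5$. Unless $\mathcal P=\mathcal{NP}$, no polynomial time algorithm finds an $\epsilon$-solution for every undirected instance of PSP-2.*

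*Proof.* The longest path in an undirected graph cannot be approximated within any constant factor unless $\mathcal P=\mathcal{NP}$ (Karger et al., 1997). Put $\eta=(0.5-\epsilon)/2$, and fix a rational $c>0$ with $\Phi(-c)\ge0.5-\eta$. By enumeration, we may assume that the ends $u,t$ and the number $L$ of edges of a longest path are known.

Give each edge mean $0$ and variance $1/L$. Join a new node $s$ to $u$ by an edge of mean $c$ and variance $0$, and set $b=0$. A path with $\ell$ original edges has probability $\Phi(-c\sqrt{L/\ell})$. Thus $\rho^*\ge0.5-\eta$, and an $\epsilon$-solution has probability at least $\eta$. It therefore has $\ell\ge(c/\Phi^{-1}(1-\eta))^2L$. □

**Proposition 3.** *Fix $\nu_0>0$. Undirected PSP-2 with $\nu\le\nu_0$ has no additive FPTAS unless FPT = W[1]. It has no randomized additive FPTAS unless every problem in W[1] has a randomized fixed-parameter algorithm.*

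The proof is given in the Appendix. Like the next one, it borrows from Proposition 1 of Lee et al. (2022) the observation that $(k+j)/\sqrt j$ is smallest at $j=k$.

**Proposition 4.** *Under the randomized ETH, there is a constant $c>0$ with the following property. For no rational $\gamma>0$ can $\epsilon$-solutions to undirected PSP-2 with $\sigma_e\le\gamma\mu_e$ for all edges be found in randomized time $\epsilon^{-c\gamma^2}|I|^{O(1)}$.*

*Proof.* Under this hypothesis there is a $c_0>0$ such that the existence of a Hamiltonian $u$-$t$ path in an undirected graph with $k+1$ nodes cannot be decided in time $O(e^{c_0k})$ (Impagliazzo et al., 2001; Cygan et al., 2015, Chapter 14).

Give each edge mean $1$ and variance $\gamma^2$. Join a new node $s$ to $u$ by an edge of mean $k$ and variance $0$, and set $b=0$. A path $P$ with $j\le k$ original edges has

$$\gamma^2\zeta(P)^2=4k+(k-j)^2/j.$$

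This equals $4k$ if $P$ is Hamiltonian and is at least $4k+1/k$ otherwise. By (3), for fixed $\gamma$ there is an $\epsilon=e^{-2k/\gamma^2}/k^{O(1)}$ such that every $\epsilon$-solution is Hamiltonian whenever a Hamiltonian path exists. The supposed algorithm finds one in time $e^{2ck}k^{O(1)}$, which is impossible for $c=c_0/3$. □

## 3. Exact Algorithm and FPTAS for Directed Graphs

If $\rho^*=0$, every path is optimal. In analyzing our algorithms we therefore assume $\rho^*>0$, and an algorithm that finds no candidate returns an arbitrary path. We fix an optimal path $P^*$ and write $\zeta^*=\zeta(P^*)$.

We first show when the cycles of a walk can be dropped without loss. Arcs of a walk are counted with multiplicity.

**Proposition 5.** *Let $W$ be an $s$-$t$ walk with $\sigma(W)>0$, decomposed into a path $P\in\mathcal P$ and simple cycles $C_1,\dots,C_r$. Then $\zeta(P)\le\zeta(W)$, or $Pr\,(l(C_i)<0)>\Phi(-\zeta(W))$ for some $i$.*

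*Proof.* If the second alternative fails, then $\mu(C_i)\ge\zeta(W)\sigma(C_i)$ for all $i$. Since $\sigma(W)\le\sigma(P)+\sum_i\sigma(C_i)$,

$$0<\mu(P)-b=\zeta(W)\sigma(W)-\sum_i\mu(C_i)\le\zeta(W)\Big(\sigma(W)-\sum_i\sigma(C_i)\Big)\le\zeta(W)\sigma(P).\qquad\square$$

A good walk can be found by standard rounding (compare Hassin, 1992; Yang & Nikolova, 2016). We round only the variances, because $\mu(P^*)-b$ may be far smaller than $\mu(P^*)$.

**Proposition 6.** *For $\delta\in(0,0.5]$ and a directed graph, possibly with parallel arcs, an $s$-$t$ walk $W$ with $\zeta(W)\le(1+\delta)\zeta^*$ can be found in $O((m+n\log n)mn^2/\delta)$ arithmetic operations.*

*Proof.* Do the following for each positive value $\tau$ among the arc variances. Delete the arcs of variance greater than $\tau$, and put

$$\omega=\delta\tau/n,\qquad\beta_a=\lfloor\sigma_a^2/\omega\rfloor.\tag{4}$$

For each integer $1\le y\le n^2/\delta$, compute an $s$-$t$ walk $W$ of minimum mean subject to $\beta(W)=y$. This is a shortest path computation on pairs (node, $y$). In increasing order of $y$, it takes one run of Dijkstra's algorithm per value of $y$. Over all $\tau$ and $y$, return the walk minimizing $(\mu(W)-b)^2/(\omega y)$, which is an upper bound on $\zeta(W)^2$.

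Suppose that $\tau$ is the largest variance on $P^*$ and $y=\beta(P^*)$. Then $\mu(W)\le\mu(P^*)$ and $\omega y\ge\sigma^2(P^*)-n\omega\ge(1-\delta)\sigma^2(P^*)$. The claim follows from $(1-\delta)^{-1/2}\le1+\delta$. □

**Theorem 1.** *Consider PSP-2 on a directed graph.*

*(a) If the means are integers and $\rho^*\ge\nu$, an optimal path can be found in $O(mn\sum_a\mu_a)$ operations.*

*(b) For any instance and any $\epsilon\in(0,0.5]$, one can find in $O((m+n\log n)mn^2/\epsilon)$ operations either an $\epsilon$-solution or a simple cycle $C$ with $Pr\,(l(C)<0)>\rho^*-\epsilon$.*

*Proof.* (a) For each node $v$, each $j<n$ and each integer $y\le\sum_a\mu_a$, compute the largest variance of an $s$-$v$ walk with $j$ arcs and mean $y$. Recursion on the last arc does this in the stated time. The best resulting $s$-$t$ walk has $\zeta(W)\le\zeta^*$. The second alternative of Proposition 5 would give $\nu>\rho^*$, so the path contained in $W$ is optimal.

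(b) Proposition 6 with $\delta=\epsilon$ gives a walk with $\Phi(-\zeta(W))\ge\rho^*-\epsilon$, by (2). Apply Proposition 5 to this walk. □

**Corollary 1.** *For constants $0\le\nu_0<\rho_0<0.5$, directed PSP-2 with $\nu\le\nu_0$ and $\rho^*\ge\rho_0$ has an FPTAS with relative error. With no assumption on $\rho^*$, a $(\nu+\epsilon)$-solution can be found in time polynomial in $|I|$ and $1/\epsilon$.*

*Proof.* For a relative error $\epsilon\le1$, apply Theorem 1(b) with $\epsilon'=\epsilon(\rho_0-\nu_0)$. No cycle is returned, because $\rho^*-\epsilon'\ge\nu_0$. The path returned has relative error at most $\epsilon$, because $\epsilon'\le\epsilon\rho^*$.

For the second claim, apply Theorem 1(b) with $\epsilon$. If a cycle is returned, then $\rho^*<\nu+\epsilon$, and any path will do. □

By Proposition 1, the first claim fails for $0<\rho_0<\nu_0$, and the error $\nu$ in the second cannot be lowered, unless $\mathcal P=\mathcal{NP}$.

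## 4. Approximation Schemes for Undirected Graphs

Let $G=(V,E)$ be undirected and, without loss of generality, connected. When $\rho^*<\nu$, the best walk may be much better than every path, so a different method is needed.

We reduce the problem to PSP-2-DAG. Section 4.1 splits a path into blocks that lie in disjoint parts of the graph and have small total mean. Section 4.2 shows that a block can be replaced by any cheap path through a few of its edges. Section 4.3 combines these facts into a PTAS. Section 4.4 gives the faster scheme for edges with a bounded coefficient of variation.

### *4.1. Block decomposition of a path*

We cut a path at the distance levels that it crosses only once. This idea was used for unweighted detours by Bezáková et al. (2019).

Let $\mathrm{dist}$ denote distance with respect to the means, and put $d(v)=\min\{\mathrm{dist}(s,v),\mathrm{dist}(s,t)\}$. Number the nodes $1,\dots,n$ so that $d$ is nondecreasing, $s=1$ and $t=n$. For $1\le i<n$, *cut $i$* separates $\{1,\dots,i\}$ from the other nodes.

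Let $P\in\mathcal P$, and let $c_i$ be the number of its edges that cross cut $i$. Each $c_i$ is odd. The cuts with $c_i=1$ divide $1,\dots,n$ into intervals. Since $P$ never comes back across such a cut, it meets these intervals in increasing order, possibly skipping some. Its nodes in one interval form a subpath, possibly a single node, which we call a *block*. Consecutive blocks are joined by one edge of $P$.

**Proposition 7.** *The blocks $B_1,\dots,B_r$ of $P$ satisfy $\sum_j\mu(B_j)\le\frac32(\mu(P)-b)$.*

*Proof.* Put $g_i=d(i+1)-d(i)\ge0$. For an edge $e=uw$, put $\lambda_e=\mu_e-|d(u)-d(w)|\ge0$. Then $\mu_e$ equals $\lambda_e$ plus the sum of $g_i$ over the cuts crossed by $e$. As $\sum_ig_i=d(t)$,

$$\mu(P)-d(t)=\sum_{e\in P}\lambda_e+\sum_i(c_i-1)g_i.$$

The edges of the blocks cross only cuts with $c_i\ge3$, and for these cuts $c_i\le\frac32(c_i-1)$. Hence

$$\sum_j\mu(B_j)\le\sum_{e\in P}\lambda_e+\sum_{i:\,c_i\ge3}c_ig_i\le\tfrac32(\mu(P)-d(t)).$$

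Finally, $d(t)>b$ because the instance belongs to PSP-2. □

### *4.2. Paths through marked edges*

The next proposition is the central step. Under (1), a path of small mean that contains a few well-chosen edges of another path must pick up nearly all of that path's variance. The number of edges needed does not depend on $n$.

**Proposition 8.** *Suppose that (1) holds. Let $B$ be a simple $u$-$w$ path, and let $h,k$ be positive integers. There is a set $R$ of at most $k$ edges of $B$ such that every simple $u$-$w$ path $Q$ containing $R$ satisfies*

$$\sigma^2(Q)\ge\Big(1-\frac{5h}k\Big)\sigma^2(B)-6\kappa^2\,\frac{\log_2(6h)}h\,\big(\mu(B)+\mu(Q)\big)^2.$$

*Proof.* Move along $B$. Mark an edge whenever the variance accumulated after the previous mark, including this edge, exceeds $\sigma^2(B)/k$. Let $R$ be the set of marked edges. Then $|R|\le k$, and every subpath of $B$ without a marked edge has variance at most $\sigma^2(B)/k$.

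Let $Q$ contain $R$, and put $M=\mu(B)+\mu(Q)$. Split $B$ at all nodes that it shares with $Q$, and discard the pieces that are edges of $Q$. Call the remaining pieces *ears*. An ear has two distinct ends on $Q$ and shares no edge with $Q$. The interiors of the ears are disjoint from $Q$ and from one another.

Let $v_1\ge v_2\ge\cdots$ be the variances of the ears, followed by zeros. No ear contains a marked edge, so

$$v_1\le\sigma^2(B)/k,\qquad\sigma^2(Q)\ge\sigma^2(B)-\sum_jv_j.\tag{5}$$

We claim that

$$v_{3N}\le2\kappa^2M^2\,\frac{\log_2(2N)}{N^2}\quad\text{for every integer }N\ge2.\tag{6}$$

We may assume that there are at least $3N$ ears. Fewer than $N$ ears have mean greater than $\mu(B)/N$. Among the first $3N$ ears we can thus select $2N$ of mean at most $\mu(B)/N$ each.

Divide the nodes of $Q$ into at most $N$ groups of consecutive nodes, each spanning a subpath of mean at most $\mu(Q)/N$. To do so, cut $[0,\mu(Q)]$ into $N$ equal parts and classify each node by its distance from $u$ along $Q$. If $\mu(Q)=0$, use one group. Let $\Gamma$ be the multigraph whose nodes are the groups and whose $2N$ edges are the selected ears.

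Put $p=\lceil\log_2N\rceil$. By the usual girth argument, $\Gamma$ has a cycle with $r\le2p\le2\log_2(2N)$ edges, where loops and pairs of parallel edges count as cycles. Indeed, suppose that $\Gamma$ is simple, and repeatedly delete nodes of degree at most two. Deleting all nodes in this way would remove fewer than $2N$ edges, so a subgraph of minimum degree at least three remains. In it, at least $3\cdot2^{p-1}>N$ non-backtracking walks of $p$ edges start at any given node. Two of them have the same end, and their union contains the required cycle.

Take the $r$ ears of this cycle. In each group that the cycle visits, join the two ends of ears by the subpath of $Q$ between them. These subpaths lie in different groups, so the result is a simple cycle $C$ of $G$. It satisfies $\mu(C)\le rM/N$ and $\sigma^2(C)\ge rv_{3N}$. By (1), $rv_{3N}\le\kappa^2r^2M^2/N^2$, which proves (6).

The function $\log_2(2x)/x^2$ decreases for $x\ge1$, and its integral over $[h,\infty)$ is $\log_2(2eh)/h$. Therefore

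$$\sum_jv_j\le(3h+2)v_1+3\sum_{N>h}v_{3N}\le5hv_1+6\kappa^2M^2\,\frac{\log_2(6h)}h.$$

Together with (5), this gives the stated bound. □

Cheap paths through prescribed edges can be found with the following result of Björklund et al. (2012); see also Fomin et al. (2023). *In an unweighted undirected graph with $n$ nodes, a shortest simple cycle through $k$ specified nodes can be found by a randomized algorithm in time $2^kn^{O(1)}$.* The failure probability can be made exponentially small by repetition.

**Proposition 9.** *Let $u\ne w$ be nodes, let $R$ be a set of at most $k$ edges, and let $\delta\in(0,1]$. If some simple $u$-$w$ path contains $R$, then such a path whose mean is at most $1+\delta$ times the minimum can be found in randomized time $2^k(|I|/\delta)^{O(1)}$.*

*Proof.* Let $B$ be such a path of minimum mean. By enumeration, assume that the largest edge mean $\tau$ on $B$ is known, and delete all edges of greater mean. Put $\omega=\delta\tau/(2n)$ if $\tau>0$, and $\omega=1$ otherwise. Replace each edge $e$ by a path of $\lfloor\mu_e/\omega\rfloor+2$ edges, and specify one of its inner nodes if $e\in R$. Add one more specified node, adjacent to $u$ and $w$.

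A shortest cycle through the specified nodes gives a simple $u$-$w$ path $Q\supseteq R$. If $\tau=0$, then $\mu(Q)=0$. Otherwise $\mu(Q)\le\mu(B)+2n\omega\le(1+\delta)\mu(B)$. □

### *4.3. Additive PTAS for PSP-2*

**Theorem 2.** *Let an undirected instance of PSP-2 be given with a rational $\kappa\ge1$ satisfying (1). For any $\epsilon\in(0,0.5]$, an $\epsilon$-solution can be found in randomized time $n^{O(k)}|I|^{O(1)}$, where $k=O(\kappa^2\epsilon^{-2}\log^2(\kappa/\epsilon))$. In particular, for every fixed $\nu_0<0.5$, the instances with $\nu\le\nu_0$ have a randomized additive PTAS.*

*Proof.* We may assume $\rho^*>\epsilon$, since otherwise every path is an $\epsilon$-solution. Then $(\zeta^*)^2\le2\ln(1/\epsilon)$ by (2). Choose a positive integer $h=O(\kappa^2\epsilon^{-1}\log^2(\kappa/\epsilon))$ with

$$243\,\kappa^2\ln(1/\epsilon)\,\frac{\log_2(6h)}h\le\frac\epsilon2,\tag{7}$$

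and put $k=\lceil10h/\epsilon\rceil$ and $\delta=\epsilon/3$.

Using the numbering of Section 4.1, we construct a directed graph $G'$. It has a node $(i,u)^-$ for all $1\le i\le u\le n$ and a node $(j,w)^+$ for all $1\le w\le j\le n$. Its source is $(1,s)^-$ and its destination is $(n,t)^+$. There are two kinds of arcs.

- For each interval $\{i,\dots,j\}$, each ordered pair $u\ne w$ in it, and each set $R$ of at most $k$ edges inside it, apply Proposition 9 to the subgraph induced by the interval. If a path is found, add an arc from $(i,u)^-$ to $(j,w)^+$ with the mean and variance of that path. For $u=w$, add such an arc with mean and variance $0$.
- For each edge $wu\in E$ and all $i,j$ with $w\le j<i\le u$, add an arc from $(j,w)^+$ to $(i,u)^-$ with the mean and variance of that edge.

There are $n^{O(k)}$ calls to Proposition 9. We repeat each one often enough that all succeed with probability at least $2/3$.

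Along a walk in $G'$, the intervals are disjoint and increasing. Hence $G'$ is acyclic, and each of its source-destination paths expands to a *simple* $s$-$t$ path of $G$ with the same mean and variance. In particular, $G'$ with deadline $b$ is an instance of PSP-2-DAG. The algorithm applies Proposition 6 to $G'$ with parameter $\delta$ and returns the expansion of the result.

It remains to exhibit a good path in $G'$. Let $B_1,\dots,B_r$ be the blocks of $P^*$, and put $\Delta=\mu(P^*)-b=\zeta^*\sigma(P^*)$. Let $R_j$ be the set given by Proposition 8 for $B_j$. Let $Q_j$ be the path computed for the interval of $B_j$, the ends of $B_j$ and the set $R_j$. If $B_j$ is a single node, put $Q_j=B_j$. In both cases $\mu(Q_j)\le(1+\delta)\mu(B_j)$.

Replacing every $B_j$ by $Q_j$ turns $P^*$ into a path $P'$ that is represented in $G'$. By Proposition 7,

$$\mu(P')-b\le\Delta+\tfrac32\delta\Delta=(1+\epsilon/2)\Delta,$$

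and

$$\sum_j\big(\mu(B_j)+\mu(Q_j)\big)^2\le\Big(3\sum_j\mu(B_j)\Big)^2\le\tfrac{81}4\Delta^2\le\tfrac{81}2\ln(1/\epsilon)\,\sigma^2(P^*).$$

Sum the inequality of Proposition 8 over the blocks, and add the variances of the edges between blocks. By (7) and $5h/k\le\epsilon/2$, we obtain $\sigma^2(P')\ge(1-\epsilon)\sigma^2(P^*)$. Since $(1-\epsilon)^{-1/2}\le1+\epsilon$, the returned path $P$ satisfies

$$\zeta(P)\le(1+\epsilon/3)(1+\epsilon/2)(1+\epsilon)\,\zeta^*\le(1+3\epsilon)\,\zeta^*.$$

By (2), $P$ is an $\epsilon$-solution. □

### *4.4. Additive FPTAS for bounded coefficients of variation*

Now suppose that $\sigma_e\le\gamma\mu_e$ for every edge, where $\gamma>0$ is a given rational. We show that only the few edges of largest variance need to be protected against repeated use.

Fix a positive integer $k$, and sort the edges by nonincreasing variance. Call a pair $(H,k')$ *admissible* if $H$ is a prefix of this list and $k'=k$, or if $H=E$ and $1\le k'\le k$. A *padded path* for $(H,k')$ is a multiset $W=P+2D$. Here $P\in\mathcal P$ has exactly $k'$ edges in $H$, and $D\subseteq E\setminus H$ is a matching that covers no node of $P$. Every $P\in\mathcal P$ is a padded path, with $D=\emptyset$, for some admissible pair.

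**Proposition 10.** *If $W=P+2D$ is a padded path for an admissible pair and $\zeta(W)\le2\sqrt k/\gamma$, then $\zeta(P)\le\zeta(W)$.*

*Proof.* The claim is clear if $\sigma(D)=0$. Otherwise let $\bar\sigma=\max_{e\in D}\sigma_e>0$. Then $H\ne E$, so $P$ has $k$ edges in $H$, and $\sigma(P)\ge\sqrt k\,\bar\sigma$. Also $\sigma^2(D)\le\bar\sigma\gamma\mu(D)$. Thus

$$\sigma(W)-\sigma(P)=\frac{2\sigma^2(D)}{\sigma(W)+\sigma(P)}\le\frac{\gamma\mu(D)}{\sqrt k}.$$

It follows that $\mu(P)-b=\zeta(W)\sigma(W)-2\mu(D)\le\zeta(W)\sigma(P)$. □

Padded paths with prescribed weights can be found algebraically. The proof of the next proposition is in the Appendix. It combines the determinant method of Wahlström (2013) and Eiben et al. (2024) with the label sieve of Björklund et al. (2017). Node potentials make the running time depend on the excess $x$ instead of the total weight.

**Proposition 11.** *Let $G$ be connected, let $\alpha_e,\beta_e$ be nonnegative integer edge weights, and let $d_\alpha(v)$ be the $\alpha$-distance from $s$ to $v$. Given $(H,k')$ and integers $x,y\ge0$, a padded path with $\alpha(W)=d_\alpha(t)+x$ and $\beta(W)=y$ can be found, if one exists, in randomized time $2^{k'}$ times a polynomial in $x$, $y$ and the encoding length.*

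**Theorem 3.** *For an undirected instance of PSP-2 with $\sigma_e\le\gamma\mu_e$ for all edges, and any $\epsilon\in(0,0.5]$, an $\epsilon$-solution can be found in randomized time $\epsilon^{-(\gamma^2\ln2)/2}\,(|I|/\epsilon)^{O(1)}$. The exponent $O(1)$ is an absolute constant.*

*Proof.* Again assume $\rho^*>\epsilon$. Put $k=\lceil\frac12\gamma^2\ln(1/\epsilon)\rceil$, $\delta=\epsilon/2$ and $\Delta=\mu(P^*)-b$.

We enumerate the largest edge variance $\tau$ on $P^*$. We also enumerate a number $\hat\Delta\in[\Delta,2\Delta]$ of the form $2^i(d(t)-b)$. Since $0<d(t)-b\le\Delta\le\mu(E)$, polynomially many values of $i$ suffice. Delete the edges of variance greater than $\tau$, and keep the component of $s$, skipping this $\tau$ if the component misses $t$. Define $\beta_e$ by (4), and put

$$\omega'=\delta\hat\Delta/(2n),\qquad\alpha_e=\lceil\mu_e/\omega'\rceil.$$

Apply Proposition 11, with enough repetitions, for all admissible pairs with $k'<n$, all $x\le3n/\delta$ and all $y\le n^2/\delta$. Return the best path $P$ among the padded paths $P+2D$ that are found.

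Consider the correct values of $\tau$ and $\hat\Delta$. We have $\beta(P^*)\le n^2/\delta$. Since $\omega'd_\alpha(t)\ge d(t)>b$, we also have $\alpha(P^*)-d_\alpha(t)\le\Delta/\omega'+n\le3n/\delta$. So some call finds a padded path $W$ with $\alpha(W)=\alpha(P^*)$ and $\beta(W)=\beta(P^*)$. It satisfies

$$\mu(W)-b\le\Delta+n\omega'\le(1+\delta)\Delta,\qquad\sigma^2(W)\ge(1-\delta)\sigma^2(P^*).$$

Hence $\zeta(W)\le(1+\delta)^2\zeta^*\le(1+2\epsilon)\zeta^*$. By (2), $\Phi(-\zeta(W))\ge\rho^*-\epsilon/2>\epsilon/2$, and therefore $\zeta(W)^2\le2\ln(1/\epsilon)\le4k/\gamma^2$. Proposition 10 shows that the path in $W$ is an $\epsilon$-solution. The running time follows from $2^k\le2\epsilon^{-(\gamma^2\ln2)/2}$. □

## 5. Concluding Remarks

The value $0.5$ marks the limit of tractability of PSP only when cycles may be negative with probability close to $0.5$. On directed graphs the limit is the negative cycle probability $\nu$, which accounts for both tractable cases of Lee et al. (2022). On undirected graphs, any fixed bound $\nu_0<0.5$ allows an arbitrarily small additive error. A fully polynomial scheme exists when the bound is imposed on edges, and is unlikely when it is imposed only on cycles.

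Several questions remain. Proposition 1 and Corollary 1 do not decide whether an FPTAS exists in the boundary case $\rho_0=\nu_0$. The exponent in Theorem 2 is far too large for practical use, and Proposition 3 does not exclude a running time of the form $f(\kappa,\epsilon)|I|^{O(1)}$. We also do not know whether the schemes of Section 4 can be made deterministic.

## Appendix

*Proof of Proposition 3.* We reduce from Multicolored Clique, which is W[1]-hard with parameter $q$ (Fellows et al., 2009). Its input is a graph whose nodes $1,\dots,N$ are partitioned into classes $V_1,\dots,V_q$, with $q\ge2$. It asks for a clique with one node in each class. We may assume that every two classes are joined by an edge. Put $p=\binom q2$ and $k=q+7p$. The first step follows the switch-and-bypass idea that Marx (2008) used for local search in the traveling salesman problem.

*Step 1: a Hamiltonian path instance.* Construct a directed graph $\Gamma$ with nodes $r_0,\dots,r_N$ and $h_1,\dots,h_p$, and write $h_0=r_N$. For each $v\in V_i$ and each $j\ne i$, add a *switch* $(v,j)$. It consists of nodes $a_{vj},o_{vj},c_{vj}$, with arcs in both directions between $o_{vj}$ and each of the other two.

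A *base path* runs through $r_0,\dots,r_N$. Between $r_{v-1}$ and $r_v$, it passes the $q-1$ switches of $v$ one after another, each in the order $a,o,c$. Add the arcs of this path, and add a *bypass* arc $(r_{v-1},r_v)$ for each $v$. Finally, for the $g$th pair $i<j$ of classes, add

- the arcs $(h_{g-1},c_{uj})$ for $u\in V_i$,
- the arcs $(a_{uj},c_{vi})$ for adjacent $u\in V_i$ and $v\in V_j$, and
- the arcs $(a_{vi},h_g)$ for $v\in V_j$.

A Hamiltonian $r_0$-$h_p$ path must pass each switch forwards, as $a,o,c$, or backwards, as $c,o,a$. If it enters a switch by a base arc, it passes forwards and leaves by a base arc. If it enters by another arc, it passes backwards and leaves by a non-base arc.

The path therefore visits $r_0,\dots,r_N$ in order, and for each $v$ it uses either the bypass or all switches of $v$. It then visits $h_1,\dots,h_p$ in order. For each pair $i<j$, it passes backwards exactly two switches $(u,j)$ and $(v,i)$, where $u\in V_i$ and $v\in V_j$ are adjacent. The switches passed backwards are exactly those of the bypassed nodes. So one node in each class is bypassed, and these nodes form a clique.

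Conversely, a multicolored clique gives a Hamiltonian $r_0$-$h_p$ path. Every such path uses exactly $q+7p=k$ non-base arcs.

*Step 2: the PSP instance.* Replace each node $x$ of $\Gamma$ by an undirected path $x^-x^0x^+$, and each arc $(x,y)$ by the edge $x^+y^-$. The nodes $x^0$ have degree two, so Hamiltonian $r_0^-$-$h_p^+$ paths correspond to Hamiltonian $r_0$-$h_p$ paths of $\Gamma$. Let $L+1$ be the number of nodes of this graph. Call an edge *heavy* if it comes from a non-base arc, and *light* otherwise. The light edges form a forest.

Fix a rational $\gamma>0$ with $\Phi(-1/(2\gamma))\le\nu_0$, and put $\theta=\gamma^2/(4kL)$. Light edges get mean $0$ and variance $\theta$. Heavy edges get mean $1$ and variance $\gamma^2+\theta$. Join a new node $s$ to $r_0^-$ by an edge of mean $k$ and variance $0$, and set $t=h_p^+$ and $b=0$.

Every cycle has some number $j\ge1$ of heavy edges. Its mean is $j$, and its variance is at most $\gamma^2j+\theta(L+1)\le(2\gamma j)^2$. Hence $\nu\le\nu_0$.

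*Step 3: the gap.* Let $P\in\mathcal P$ have $j$ heavy edges and $\ell\le L$ edges besides its first one. Then

$$\gamma^2\zeta(P)^2=\frac{4kj+(k-j)^2}{j+\ell/(4kL)}.$$

For $j\ne k$, this is at least $(4kj+1)/(j+1/(4k))=4k$. For $j=k$, it equals

$$F(\ell)=\frac{4k}{1+\ell/(4k^2L)}\le4k.$$

So Hamiltonian paths have the value $F(L)$, and all other paths have a value of at least $F(L-1)$. Moreover, $F(L-1)-F(L)\ge1/(2kL)$.

The function $\varphi(y)/y$ is decreasing and $F(L-1)\le4k$. Thus (3) gives an $\epsilon=2^{-O(k)}/L$, with a constant depending only on $\gamma$, such that every $\epsilon$-solution is Hamiltonian whenever a multicolored clique exists. An additive FPTAS, deterministic or randomized, would then solve Multicolored Clique in time $2^{O(q^2)}N^{O(1)}$. □

*Proof of Proposition 11.* We work over a finite field of characteristic two, with indeterminates $S,T,U$, $X_e$ for $e\in E$, and $X_{e,j}$ for $e\in H$ and $1\le j\le k'$. For $J\subseteq\{1,\dots,k'\}$, put

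$$Y_e=\begin{cases}X_eT^{\alpha_e}U^{\beta_e},&e\notin H,\\ X_eT^{\alpha_e}U^{\beta_e}\,S\sum_{j\in J}X_{e,j},&e\in H.\end{cases}$$

Form the symmetric $n\times n$ matrix with ones on the diagonal, $Y_e$ in the two positions of each edge $e$, and zeros elsewhere. Let $f_J$ be its determinant after row $t$ and column $s$ are deleted.

A nonzero term of $f_J$ corresponds to a bijection from $V\setminus\{t\}$ to $V\setminus\{s\}$. Such a bijection consists of a simple $s$-$t$ path and a permutation of the remaining nodes. If the permutation has cycles of length at least three, reverse the one among them that contains the smallest node. This pairs off equal terms, which cancel. Hence

$$f_J=\sum_{(P,D)}\ \prod_{e\in P}Y_e\prod_{e\in D}Y_e^2,$$

where $P\in\mathcal P$ and $D$ ranges over all matchings that cover no node of $P$.

Let $f$ be the coefficient of $S^{k'}T^{d_\alpha(t)+x}U^y$ in $\sum_Jf_J$. A pair $(P,D)$ contributes only if $P+2D$ has the prescribed weights and exactly $k'$ edges $e_1,\dots,e_{k'}$ in $H$, counted with multiplicity. Its contribution is $\prod_{e\in P}X_e\prod_{e\in D}X_e^2$ multiplied by

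$$\sum_J\prod_{i=1}^{k'}\sum_{j\in J}X_{e_i,j}=\sum_{\pi}2^{\,k'-|\mathrm{im}\,\pi|}\prod_{i=1}^{k'}X_{e_i,\pi(i)}=\det\,(X_{e_i,j})_{i,j},$$

where $\pi$ ranges over all maps from $\{1,\dots,k'\}$ to itself. This determinant is nonzero exactly when the $e_i$ are distinct, that is, when $D\cap H=\emptyset$. Different pairs $(P,D)$ give different monomials in the $X_e$. So $f\ne0$ if and only if the required padded path exists.

The degree of $f$ is at most $2n$. By the Schwartz–Zippel lemma (Schwartz, 1980), we can test whether $f\ne0$ by substituting random elements of a sufficiently large field for the $X_e$ and $X_{e,j}$.

To evaluate $f$, multiply each row $u$ by $T^{d_\alpha(u)}$ and each column $w$ by $T^{-d_\alpha(w)}$. This multiplies $f_J$ by $T^{-d_\alpha(t)}$. All exponents stay nonnegative, since $\alpha_{uw}+d_\alpha(u)-d_\alpha(w)\ge0$. We now need the coefficient of $S^{k'}T^xU^y$, so entries of degree above $x$ in $T$ or above $y$ in $U$ can be replaced by zero. The determinant then has degree at most $n$, $nx$ and $ny$ in $S$, $T$ and $U$, respectively. The coefficient is obtained by interpolation in polynomial time for each of the $2^{k'}$ sets $J$.

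To construct a padded path, go through the edges and set $X_e=0$ permanently whenever $f$ remains nonzero. The surviving edges form $P\cup D$ for a padded path with the prescribed weights, and $P$ is the component that contains $s$. □
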